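# Nearly Instance-Optimal Pseudo-Markets for Reusable Resources with Memoryless Durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several agents share $L$ identical reusable items without money. Each receives a private Poisson stream of valued jobs, which are lost unless started at once. We ask for the best utility that an agent can be guaranteed, as a function of her own demand, when the others behave arbitrarily. The natural ceiling is her *unanimity utility*: her fair share of the optimal online welfare in a population whose members all have her demand. This ceiling is known to be attainable for an item that is allocated anew in every round. For reusable items it is not, because agents disagree about how many items should be kept free.

We show that this disagreement costs only a $\Theta(\log L/L)$ fraction of the ceiling when all durations follow one exponential law. A prior-free pseudo-market with one currency per congestion level lets every agent secure, in the long run, an $L/(L+4+3\ln(1+L/2))$ fraction of her unanimity utility. Even a fully informed online planner must lose $\Omega(\log L/L)$ on some instances. If agents may have different mean durations, the unavoidable loss grows to $\Omega(1/\sqrt L)$. Finally, for one item and arbitrary bounded, announced durations, the guarantees of any mechanism are matched by one reserve-price market, for all demands at once and for all agents but one.

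## 1 Introduction

This paper asks how much a shared facility can promise each of its users when it cannot charge them money. Consider a cluster with $L$ machines, or a laboratory with $L$ identical instruments. A job occupies a machine for some time, and is worthless unless it starts when it arrives. Different groups want different things from such a facility:

- *Availability:* a group with occasional urgent jobs wants some machine to be free at all times.
- *Utilization:* a group with an endless supply of routine jobs wants no machine to be idle.
- *Selectivity:* a group whose jobs vary in importance wants admission to become stricter as the facility fills up.

Each group would run the facility differently, but there is only one pool of free machines. In addition, demands are private, and any rule may be abused.

Banerjee, Fikioris and Tardos [BFT23] introduced robust guarantees for reusable resources. Their pseudo-market uses a reserve price. It lets each agent secure half of her *ideal utility*, the value of her favorite jobs within her fair share, whatever the others do. For a single item, no larger fraction can be promised for all demands.

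A uniform fraction is determined by the hardest demand, and most agents could hope for more. The same authors later obtained guarantees that adapt to an agent's demand [FBT25]. For reusable resources, however, these require identical agents and a principal who tunes the mechanism to their distribution. This leaves the following question. *Can one mechanism give every agent nearly what she would get from the best mechanism designed for her demand?*

### 1.1 Overview of results and techniques

We work in continuous time, with Poisson arrivals, and allow an agent to run several jobs at once. In our basic setting, nature draws all durations from one exponential law.

Suppose an agent has fair share $\alpha$. Imagine that the whole population has her demand, scaled up by $1/\alpha$, and that an optimal online planner runs the facility. Her *unanimity utility* $u^\star$ is an $\alpha$ fraction of the resulting welfare. No mechanism can give more than this to every member of that population, even if the demand is known and everyone cooperates. Our results are as follows.

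- **A nearly optimal guarantee for every demand.** In the basic setting, one pseudo-market lets every agent secure $(1-O(\log L/L))\,u^\star$ against arbitrary behavior of the others (Theorem 5.4). The additive error is $O(\sqrt T)$ over horizon $T$, and does not depend on the other agents or their number.
- **A matching impossibility.** In the same setting, even an informed online planner cannot always give two agents more than $(1-\Omega(\log L/L))\,u^\star$ each (Theorem 6.1).
- **Other common duration laws.** The same utility level can be secured for any known bounded duration law, given a known bound on arrival rates (Theorem 7.1). Here we prove near-optimality only relative to policies that look at the number of free items.
- **Different time scales.** If mean durations differ across agents, a loss of $\Omega(1/\sqrt L)$ can be unavoidable (Theorem 7.2). Some restriction on durations is therefore necessary for our main result.
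- **One item.** With bounded, announced durations that may be correlated with values, any mechanism's guarantees are matched by a reserve-price market, for every demand and for all agents but one (Theorem 7.3). The design of [BFT23] is thus optimal in a much stronger sense than its worst-case ratio shows.

The main result is about large facilities. Its factor is about $0.98$ at $L=1000$ and is weak for small $L$. Any uniform fraction of ideal utility must lose $\Omega(1/\sqrt L)$. Our guarantee matches that rate for the hardest demands, and improves on it for smooth demands and for non-degenerate discrete ones (Remark 5.5).

The main difficulty is to show that the guarantees can be met simultaneously, even by a planner. Each agent reports how she would run the facility in her own imagined population. We align these imagined systems by their *quantile of congestion* and average their admission rates. We must then realize the averaged rates with only $L$ items. To do so, we attach to each system a concave function $I$ that is linear under averaging. The number of free items at quantile $s$ is controlled by $\int_0^s L/(I+2)$, up to an additive $O(\log L)$. Since $1/(I+2)$ is convex in $I$, averaging cannot increase this integral. Robustness then follows by counting how often the number of free items crosses each level.

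### 1.2 Paper outline

Section 2 discusses earlier work. Section 3 gives the model and the mechanism, and Section 4 the benchmark. Section 5 proves the guarantee and Section 6 its tightness. Section 7 treats general durations.

## 2 Related Literature

*Robust allocation without money.* Ideal utility is due to Gorokh, Banerjee and Iyer [GBI21], who secured half of it with single-round demands; see [LFBT25] for improvements. For $L$ reusable items, [BFT23] secure a $1/(2-\alpha)$ fraction. Their model has discrete rounds, announced durations and at most one item per agent.

The closest result to ours is Csóka's *fair floor* [Csó25]. For one item per round and equal shares, it equals the unanimity utility and can be secured exactly. Its feasibility comes from a lottery over value quantiles, which relies on the item being free again in the next round.

Csóka builds on the guaranteed utility mechanism [CLRT24], which makes feasible utility targets robust. Lin et al. [Lin+26] make this approach computationally efficient for queued jobs, and attain the optimal worst-case fraction of ideal utility there. These methods start from a feasible target, whereas feasibility is our main question. We use their accounting idea in Theorem 7.1. Our per-level currencies are in the spirit of the quotas of [JS07] and the state-by-state tests of [ET13].

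*Fair guarantees.* The unanimity benchmark goes back to Moulin [Mou90]. Bogomolnaia and Moulin [BM24] and Babaioff and Feige [BF22] study undominated guarantees in static models. Theorem 7.3 is a result of this kind. Its proof resembles the one-dimensional case of Lovász's colorful Helly theorem [Bár82].

*Loss systems.* Threshold admission is optimal for exponential durations [Mil69]. Static admission attains the Erlang fraction of the fluid bound [LR10], and [ANN26] extend this approach to combinatorial constraints. Balseiro, Ma and Zhang [BMZ26] determine how much better level-dependent admission can do. These works compare one planner with a fluid relaxation. We compare the optimal values of different systems, and show in particular that the optimal value is nearly concave in the demand.

## 3 Reusable Items and Level Currencies – Basic Setting

### 3.1 Allocating identical reusable items

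There are $L$ items, all free at time $0$, and $n$ agents with fair shares $\alpha_i>0$ that sum to one. The *demand* $F_i$ of agent $i$ is a nonzero finite measure on values in $(0,\bar v_i]$. Her jobs arrive as an independent Poisson process with intensity $dt\times F_i(dv)$. We write $|F_i|$ for her total arrival rate. She knows $F_i$, while the principal knows only the shares.

A job that is not started on arrival is lost. A started job yields its value and occupies one item for an independent exponential time of mean $1$. No one knows this time in advance or can change it. An agent may also request an item without having a job; if the request is granted, a dummy job of value $0$ is started. Requests are processed one at a time. The *level* $J(t)$ is the number of free items at time $t$.

The opponents of an agent may collude, know all demands and observe the entire past. They learn of her job only after her request for it, if any, has been decided. A mechanism *secures* $G$ for her if she has a strategy whose utility $U_i$ over $[0,T]$ satisfies $\mathbb E[U_i]\ge GT-o(T)$, uniformly over their behavior.

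### 3.2 A pseudo-market with one currency per level

An *admission curve* is a sequence $0=\lambda_0<\lambda_1\le\dots\le\lambda_L<\infty$. If jobs are started at rate $\lambda_j$ at level $j$, the stationary law $\pi$ of the level is given by
$$\pi_j\lambda_j=(L-j+1)\,\pi_{j-1},\qquad 1\le j\le L. \tag{1}$$
For $s\in(0,1]$, define
$$Q(s)=\min\{j:\pi_0+\dots+\pi_j\ge s\},\qquad a(s)=\lambda_{Q(s)}.$$
These are the level and the admission rate at quantile $s$, where small $s$ means high congestion. Both functions are nondecreasing. Throughout, let
$$H=\ln(1+L/2),\qquad K=4+3H.$$

> **Algorithm 1: Level-Currency Pseudo-Market**
>
> 1. Each agent $i$ declares an admission curve. Let $Q_i,a_i$ be its quantile functions, and let $\bar a=\sum_i\alpha_i a_i$.
> 2. Set $s_0=0$ and $q_0=K/L$. For $j=1,2,\dots$, let $s_j$ be the largest $s\le1$ such that $\int_{s_{j-1}}^{s}\bar a\le (L-j+1)\,q_{j-1}$, and set $q_j=s_j-s_{j-1}$. Stop at the first index $d$ with $s_d=1$.
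> 3. Define incomes $\rho_{ij}=\frac{\alpha_i}{q_j}\int_{s_{j-1}}^{s_j}a_i$ for $1\le j\le d$. Set $\rho_{ij}=\rho_{id}$ for $j>d$, and $\rho_{i0}=0$.
> 4. All accounts start empty. While the level is $j$, agent $i$ earns level-$j$ credits at rate $\rho_{ij}$. A request at level $j\ge1$ costs one level-$j$ credit, and is granted exactly when she can pay.

Step 2 assigns an interval of quantiles to each level, making it as long as the balance equation (1) allows. The extra mass $q_0$ is time during which everyone may be blocked. It is not clear that the intervals cover $(0,1]$ before the levels run out; we prove this in Lemma 5.2.

Write $\rho_j=\sum_i\rho_{ij}$. By construction, $\rho_{ij}$ is nondecreasing in $j$, and
$$\rho_jq_j\le(L-j+1)\,q_{j-1}\quad(1\le j\le d),\qquad \sum_{j=0}^d q_j=1+\frac KL. \tag{2}$$

## 4 Individual Agent Benchmarks: Ideal and Unanimity Utility

For a demand $F$, the best value rate obtainable by selecting jobs at rate at most $x$ is
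$$W_F(x)=\max\Big\{\int v\,y(v)\,dF\ :\ 0\le y\le1,\ \int y\,dF\le x\Big\}.$$
This function is concave and nondecreasing, and $\alpha W_{F/\alpha}(x)=W_F(\alpha x)$. In our setting, the ideal utility of agent $i$ is $v_i^\star=W_{F_i}(\alpha_iL)$. It treats capacity as a constraint on averages only, and so overstates what a planner can deliver.

**Definition 4.1 (Unanimity utility).** Let $\mathrm{OPT}(F)$ be the optimal long-run welfare rate of an online planner who has $L$ items, faces demand $F$ and sees each value on arrival. The unanimity utility of agent $i$ is
$$u_i^\star=\alpha_i\,\mathrm{OPT}(F_i/\alpha_i).$$

### 4.1 Computing the unanimity utility

The next lemma is classical [Mil69]. The proof in Appendix A reduces the computation to finding a root of one monotone function.

**Lemma 4.2.** *Let $g=\mathrm{OPT}(F)$. There are thresholds $z_1\ge\dots\ge z_L>0$ such that $\lambda_j=F((z_j,\infty))$ defines an admission curve with $\sum_j\pi_jW_F(\lambda_j)=g$.*

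*Moreover, there is a function $h$ on levels, with $0\le h\le g$, such that under any online policy the welfare up to time $t$, plus $h(J(t))-gt$, is a supermartingale. In particular, the expected welfare up to time $T$ is at most $g(T+1)$.*

### 4.2 Unanimity utility and social welfare

Suppose that $F_i=\alpha_iF$ for every $i$. Then $\sum_iu_i^\star=\mathrm{OPT}(F)$, so no mechanism gives every agent more than $u_i^\star$ in the long run. In particular, with equal shares, any guarantee offered to all agents alike is at most the unanimity utility *at every demand*. This is the sense in which our result is instance-optimal.

An agent can always deviate to her securing strategy. Hence a mechanism that secures $c\,u_i^\star$ has, in such a population, at least a $c$ fraction of the optimal long-run welfare in every equilibrium.

Let $B(m,\eta)=\frac{\eta^m/m!}{\sum_{k\le m}\eta^k/k!}$ be the Erlang blocking probability. It satisfies $B(m,m)\sim\sqrt{2/(\pi m)}$ [Jag74]. The two benchmarks are related by
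$$(1-B(L,L))\,v_i^\star\le u_i^\star\le v_i^\star .$$
The left inequality comes from the curve $\lambda_j=L$, padded with dummy jobs if necessary. It is tight when $F_i/\alpha_i$ has rate $L$ and a single value. The right inequality is Jensen's, since (1) gives $\sum_j\pi_j\lambda_j\le L$.

## 5 Allocating Many Reusable Items: Robustness Guarantees

An agent needs no information about the others' demands to use the following strategy.

> **Robust Request Policy for agent $i$**
>
> – Declare the curve given by Lemma 4.2 for the demand $F_i/\alpha_i$.
>
> – At level $j$, request an item for a job of value $v$ with the probability $y(v)$ that attains $W_{F_i}(\rho_{ij})$.

Her curve is bounded by $|F_i|/\alpha_i$, so $\rho_{ij}\le|F_i|$. She therefore makes requests at exactly the rate at which she earns credits.

We first show that Algorithm 1 is well defined. The *gap function* of an admission curve is
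$$I(s)=\int_0^s\big(L-Q(u)-a(u)\big)\,du.$$
It is the completion rate minus the admission rate, accumulated over the most congested quantiles. The integrand is nonincreasing, so $I$ is concave. By (1), the integral telescopes at the breakpoints:
$$I(\pi_0+\dots+\pi_j)=(L-j)\,\pi_j. \tag{3}$$
Thus $I(0)=I(1)=0$ and $0\le I\le L$. Near full occupancy, (3) says that one level has probability about $I/L$. The integral of $L/I$ should therefore count levels, and the next lemma makes one direction of this precise.

**Lemma 5.1.** *For every admission curve and every $s\in(0,1]$,*
$$\int_0^s\frac{L}{I(u)+2}\,du\le Q(s)+1+2H.$$

*Proof.* Let $j=Q(s)$. The integral is at most $L/2$, so we may assume $j+1<L/2$. For $0\le k\le j$, put $I_k=(L-k)\pi_k$ and
$$b_k=\frac{L\pi_k}{I_k+2}=1+\frac{k\pi_k}{I_k+2}-\frac{2}{I_k+2}.$$
The middle term is at most $k/(L-k)\le 2k/L$. Hence $b_k\le2$, and the middle terms sum to at most $j(j+1)/L$. By Cauchy–Schwarz and $\sum_kI_k\le L$,
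$$\sum_{k=0}^j\frac2{I_k+2}\ge\frac{2(j+1)^2}{L+2(j+1)}\ge\frac{(j+1)^2}{L}.$$
It follows that $\sum_{k=0}^jb_k\le j+1$.

The interval on which $Q=k$ has length $\pi_k$. On it, $I$ moves linearly from $I_{k-1}$ to $I_k$, where $I_{-1}=0$. If $I_{k-1}\ge I_k$, the integral over this interval is at most $b_k$. Otherwise let $x_k=(I_k+2)/(I_{k-1}+2)>1$. The integral then equals
$$b_k\,\frac{x_k\ln x_k}{x_k-1}\le b_k(1+\ln x_k)\le b_k+2\ln x_k.$$
Since $I$ is concave, the intervals on which it increases come first. Their ratios $x_k$ multiply to at most $(L+2)/2=e^H$. Summing over $k\le j$ proves the lemma. ∎

**Lemma 5.2.** *For any declared curves, Step 2 of Algorithm 1 stops at some $d\le L$, and $q_0,\dots,q_d>0$.*

*Proof.* As long as $j\le L$ and $s_{j-1}<1$, we have $q_j>0$ by induction, because $\bar a$ is bounded. Suppose for contradiction that $s_L<1$. Then the inequality defining $s_j$ is tight for all $j\le L$.

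Let $\bar Q=\sum_i\alpha_iQ_i$. Let $\bar I$ be the $\alpha$-weighted average of the declared gap functions; it is concave, with values in $[0,L]$. Define $R(s)=k$ for $s\in(s_{k-1},s_k]$. Summing the first $j$ tight inequalities gives
$$\int_0^{s_j}\bar a=K+\sum_{k=1}^{j-1}(L-k)\,q_k.$$
We also have $\int_0^{s_j}(L-R)=\sum_{k=1}^{j}(L-k)q_k$. Subtracting, and using the definition of $\bar I$, we get
$$(L-j)\,q_j=K+\bar I(s_j)+\int_0^{s_j}(\bar Q-R). \tag{4}$$

We prove the following two claims together, by induction on $j=1,\dots,L$:

- (i) $R(s)\le\bar Q(s)+K-2$ for all $s\in(s_{j-1},s_j]$.
- (ii) $(L-j)\,q_j\ge\bar I(s_j)+2$.

Assume both claims for all $k<j$. Let $M_k$ be the maximum of $\bar I$ on $[s_{k-1},s_k]$. For $1\le k<j$, claim (ii) and the inequality $x\ge1+\ln x$ give
$$\int_{s_{k-1}}^{s_k}\frac{L}{\bar I+2}\ \ge\ \frac{Lq_k}{M_k+2}\ \ge\ \frac{\bar I(s_k)+2}{M_k+2}\ \ge\ 1-\ln\frac{M_k+2}{\bar I(s_k)+2}.$$
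These logarithms sum to at most the total decrease of $\ln(\bar I+2)$ over $[0,1]$. By concavity of $\bar I$, that decrease is at most $H$. So for $s\in(s_{j-1},s_j]$,
$$j-1-H\ \le\ \int_0^s\frac L{\bar I+2}\ \le\ \bar Q(s)+1+2H.$$
The second inequality uses convexity of $x\mapsto1/(x+2)$, followed by Lemma 5.1 for each declared curve. Since $K-2=2+3H$, this proves (i) for $j$.

The integral in (4) is now at least $-(K-2)$, which proves (ii) for $j$. At $j=L$, claim (ii) reads $0\ge\bar I(s_L)+2$, a contradiction. ∎

Next we show that an agent's incomes are worth almost her unanimity utility, provided that the system is no more congested than the incomes allow.

**Lemma 5.3.** *Suppose agent $i$ declares as in the Robust Request Policy. Let $\tau_0,\dots,\tau_L\ge0$ sum to $T$ and satisfy $(L-j+1)\tau_{j-1}\le\rho_j\tau_j$ for $1\le j\le d$. Then*
$$\sum_{j=0}^L\tau_jW_{F_i}(\rho_{ij})\ge\frac L{L+K}\,u_i^\star\,T.$$

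*Proof.* Put $w_j=W_{F_i}(\rho_{ij})$. This sequence is nondecreasing, and constant for $j\ge d$. Let $\tau'_j=\tau_j$ for $j<d$, and $\tau'_d=\sum_{j\ge d}\tau_j$. By the hypothesis and (2), the ratio $\tau'_j/q_j$ is also nondecreasing. Chebyshev's sum inequality with weights $q_j$ gives
$$\sum_{j=0}^L\tau_jw_j=\sum_{j=0}^dq_j\,\frac{\tau_j'}{q_j}\,w_j\ge\frac{T}{1+K/L}\sum_{j=0}^dq_jw_j.$$
Let $\lambda$ be her curve and $\pi$ its stationary law. Jensen's inequality on each interval $(s_{j-1},s_j]$ gives
$$\sum_{j=1}^dq_jw_j\ge\int_0^1W_{F_i}(\alpha_ia_i(s))\,ds=\alpha_i\sum_j\pi_jW_{F_i/\alpha_i}(\lambda_j)=u_i^\star.\qquad∎$$

**Theorem 5.4.** *In the setting of Section 3, suppose agent $i$ follows the Robust Request Policy in Algorithm 1. For every $T$, and for all declarations and requests of the other agents,*
$$\mathbb E[U_i]\ \ge\ \frac{L}{L+4+3\ln(1+L/2)}\,u_i^\star\,T-\bar v_i\Big(L+2\sqrt{L\,|F_i|\,T}\Big).$$

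**Remark 5.5.** By Section 4.2, every agent secures at least a $1-(1+o(1))\sqrt{2/(\pi L)}$ fraction of her ideal utility. Many agents secure more. Suppose $F_i/\alpha_i=L\,F$ for a fixed $F$. Under the regularity conditions of [BMZ26], their bounds give:

- $u_i^\star/v_i^\star=1-\tilde O(L^{-2/3})$ for smooth $F$;
- $u_i^\star/v_i^\star=1-O(\log^2L/L)$ for non-degenerate $F$ with finite support.

Each agent secures her own rate, even if everyone else has the hardest demand. Letting all agents use the policy also shows that $\mathrm{OPT}$ is nearly concave: for any demands $D_i$,
$$\mathrm{OPT}\Big(\sum_i\alpha_iD_i\Big)\ge\frac L{L+K}\sum_i\alpha_i\,\mathrm{OPT}(D_i).$$

The proof rests on one observation. To push the level below $j$, the other agents need level-$j$ credits, and they can earn those only by leaving the level at $j$.

*Proof of Theorem 5.4.* Let $T_j(t)$ be the time spent at level $j$ up to time $t$, and let $\tau_j=\mathbb E[T_j(T)]$. Each move from level $j$ to $j-1$ consumes a level-$j$ credit, so there are at most $\rho_jT_j(T)$ such moves. The level starts at $L$, so there are no more moves from $j-1$ to $j$ than from $j$ to $j-1$. At level $j-1$, completions occur at rate $L-j+1$ whatever the history. Taking expectations gives
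$$(L-j+1)\,\tau_{j-1}\le\rho_j\tau_j.$$

The arrivals of agent $i$ are independent of the past. The jobs she requests therefore have expected total value $\sum_j\tau_jW_{F_i}(\rho_{ij})$. By Lemma 5.3, this is at least $\frac L{L+K}u_i^\star T$.

It remains to count her refused requests. Let $N_j(t)$ be the number of her requests at level $j$ up to time $t$. Then $Y_j=N_j-\rho_{ij}T_j$ is a martingale with $\mathbb E[Y_j(T)^2]=\rho_{ij}\tau_j$. Suppose her last refusal at level $j$ occurs at time $t$. Her balance is then below one, so more than $\rho_{ij}T_j(t)-1$ of her requests at that level have been granted. Hence she has at most $1+\sup_{t\le T}Y_j(t)$ refusals at level $j$.

By Doob's $L^2$ inequality and Cauchy–Schwarz, her expected number of refusals is at most
$$\sum_{j=1}^L\big(1+2\sqrt{\rho_{ij}\tau_j}\big)\le L+2\sqrt{L\,|F_i|\,T}.$$
Each refusal costs her at most $\bar v_i$. ∎

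## 6 Impossibility Result for Many Items

The logarithm in Theorem 5.4 is necessary, for a reason unrelated to incentives. Protecting a stream of valuable jobs from a flood of cheap ones takes logarithmically many spare items. If the valuable stream is halved, it can still need more than half as many.

**Theorem 6.1.** *In the setting of Section 3, there are instances with two agents of equal shares in which no online policy gives both agents, in the long run, more than a*
$$1-\Big(\frac2{27}-o(1)\Big)\frac{\log_2L}{L}$$
*fraction of their unanimity utilities, as $L\to\infty$. This holds even if the policy knows the demands and sees all values.*

*Proof.* Write $m=\log_2L$, and let $\delta_v$ be the unit mass at $v$. Take
$$2F_1=L^2\delta_1,\qquad 2F_2=L^2\delta_1+\tfrac L4\delta_2.$$
By (1), any admission curve starts jobs at total rate $L-\mathbb E[J]$, where $J\sim\pi$.

*The benchmarks.* For the demand $2F_1$, admit every job. Then $\pi_j/\pi_{j-1}\le1/L$, so $\mathrm{OPT}(2F_1)\ge L-O(1/L)$.

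For the demand $2F_2$, let $r=\lceil m/2\rceil$. Admit value $2$ whenever possible, and value $1$ only above level $r$. For $j\le r$ we have $\pi_j/\pi_{j-1}\ge4(1-r/L)$, so $\pi_0=O(1/L)$. For $j>r$ the ratio is at most $1/L$, so $\mathbb E[J]\le r+O(1)$. The welfare rate is $L-\mathbb E[J]+\frac L4(1-\pi_0)$. Averaging the two bounds,
$$u_1^\star+u_2^\star\ge\tfrac98L-\tfrac14m-O(1). \tag{5}$$

*The shared system.* The total demand is $F=L^2\delta_1+\frac L8\delta_2$. Let $\lambda$ be its optimal curve, with stationary law $\pi$. Put $e_j=\pi_j(L/8-\lambda_j)^+$. Since $W_F(x)=x+\min\{x,L/8\}$ for $x\le|F|$,
$$\Delta:=\tfrac98L-\mathrm{OPT}(F)=\mathbb E[J]+\sum_je_j.$$
By (1), with $\pi_{-1}=0$,
$$\tfrac L8\pi_j\le\pi_j\lambda_j+e_j\le L\pi_{j-1}+e_j.$$
Iterating gives $\pi_j\le8^{j+1}\Delta/L$.

Let $r'=\lfloor\frac13\log_2(L/m^2)\rfloor$. If $\Delta\le m$, then
$$\mathbb P[J<r']\le2\cdot8^{r'}\Delta/L\le2/m,$$
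and so $\Delta\ge\mathbb E[J]\ge r'(1-2/m)\ge r'-1$. Whether or not $\Delta\le m$, we conclude that
$$\mathrm{OPT}(F)\le\tfrac98L-\tfrac13m+O(\log m). \tag{6}$$
If both agents get a $c$ fraction, then $c\,(u_1^\star+u_2^\star)\le\mathrm{OPT}(F)$. Dividing (6) by (5) proves the theorem. ∎

## 7 Generalized Durations

### 7.1 A common law with memory

Suppose all durations are drawn independently from one law of mean $1$; reservations of fixed length are an example. The stationary law of the level under an admission curve is then still given by (1) [Bru78]. So the number $u_i^\star$ of Section 4 is still the agent's share of the value of the best admission curve. A planner who also tracks the ages of running jobs may do better, and we do not know how well that stronger benchmark can be approximated.

**Theorem 7.1.** *Suppose all durations follow one bounded law of mean $1$. Suppose also that the principal knows this law and a bound $\Lambda\ge\max_i|F_i|/\alpha_i$. Then some mechanism secures $\frac L{L+K}u_i^\star$ for every agent, with $u_i^\star$ as computed in Section 4.*

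This mechanism keeps Steps 1–3 of Algorithm 1, and replaces the currencies by externality accounts in the style of [CLRT24]. The proof is in Appendix A.

### 7.2 Different mean durations

Now let each agent have exponential durations with her own mean. Her unanimity utility refers to a population with her demand and her mean duration. Slow jobs cannot fill the brief gaps left by fast ones, so part of the benefit of pooling disappears.

**Theorem 7.2.** *For every sufficiently large even $L$, there are two agents with equal shares and different mean durations such that no online policy gives both, in the long run, more than a $1-\frac1{7\sqrt L}$ fraction of their unanimity utilities.*

*Proof.* Let $C(m,\eta)=\eta(1-B(m,\eta))$. By Lemma 4.2, this is the optimal value of $m$ items facing jobs of value $1$ and mean duration $1$ at rate $\eta$. The function $B$ is decreasing and convex in the integer $m$ [Mes72], and $C(1,\eta)\le1$. So the linear interpolation of $C(\cdot,\eta)$ is concave, with slopes in $[0,1]$.

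Agent 1 has jobs of value $L^2$ and mean duration $L^2$, arriving at rate $1/2$. After rescaling time, she is agent 1 of Theorem 6.1, so $u_1^\star\ge L/2-1$. Agent 2 has jobs of value $1$ and mean duration $1$, arriving at rate $L/2$. Thus $u_2^\star=C(L,L)/2$.

Fix a policy, and let $X(t)$ be the number of running jobs of agent 1. They complete at rate $X/L^2$. Hence $\mathbb E[U_1]\le\mathbb E\int_0^TX\,dt+L^3$, and $X$ changes at most $2T/L+L$ times in expectation.

Between changes of $X$, apply the supermartingale of Lemma 4.2 to agent 2 with $L-X$ items. Each change of $X$ alters the value of $h$ by at most $L$. Therefore
$$\mathbb E[U_2]\le\mathbb E\int_0^TC(L-X,L/2)\,dt+2T+L^2+L.$$

Suppose both agents get a $1-\varepsilon$ fraction, with $\varepsilon\ge0$. The long-run average of $\mathbb E[X]$ is then at least $L/2-\varepsilon L/2-1$. Concavity and the bound on the slopes give
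$$(1-\varepsilon)\,C(L,L)/2\le C(L/2,L/2)+\varepsilon L/2+3.$$
Since $C(m,m)=m-(1+o(1))\sqrt{2m/\pi}$, this implies
$$\varepsilon L\ge\Big(\frac1{\sqrt\pi}-\frac1{\sqrt{2\pi}}-o(1)\Big)\sqrt L,$$
and the constant exceeds $1/7$. ∎

### 7.3 One item with arbitrary durations

We finish with the continuous-time version of the single-item model of [BFT23]. A job of type $(v,k)$ needs the item for exactly $k>0$ time units and is worth $vk$. Requests state their length. A demand $F$ is any finite measure on types with bounded support. In this subsection, let
$$W_F(x)=\max\Big\{\int vk\,y\,dF\ :\ 0\le y\le1,\ \int k\,y\,dF\le x\Big\}.$$

In the *reserve-price market* with incomes $\rho_1,\dots,\rho_n\ge0$, agent $i$ earns credits at rate $\rho_i$ while the item is free. A request of length $k$ costs $k$, and there are no declarations. Taking $\rho_i=\alpha_i/(r-1)$ corresponds to the reserve price $r$ of [BFT23], with budgets paid out gradually. The item is then free at least a $1-1/r$ fraction of the time, and agent $i$ earns enough to buy an $\alpha_i/r$ fraction.

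**Theorem 7.3.** *In this model, the reserve-price market secures $W_F(\rho_i)/(1+\sum_m\rho_m)$ for agent $i$ when her demand is $F$.*

*Conversely, suppose some mechanism secures $G_i(F)$ for every agent $i$ and every demand $F$. Then there are one agent $i^*$ and one vector of incomes such that the reserve-price market secures $G_i(F)$ for all $i\ne i^*$ and all $F$. If all $G_i$ equal one function $G$, then suitable equal incomes secure $(1-1/n)\,G(F)$ for all agents and all $F$.*

The choice $r=2$ gives $W_F(\alpha_i)/2$, the analogue of the guarantee of [BFT23]. The exceptional agent cannot be avoided. An agent who is simply handed the item secures $\max_\rho W_F(\rho)/(1+\rho)$, and no single $\rho$ attains this maximum for all $F$.

*Proof.* *The guarantee.* The busy time is at most the total spending, which is at most $\sum_m\rho_m$ times the free time. So the item is free for at least $T/(1+\sum_m\rho_m)$ time. During that time, agent $i$ requests the jobs that attain $W_F(\rho_i)$. As in Theorem 5.4, the total length of her refused requests is at most her largest duration plus the running maximum of a martingale with variance $O(T)$. She therefore loses $O(\sqrt T)$ in expected value.

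*A necessary condition.* Let $u_F(p,x)=p\,W_F(x/p)$, with $u_F(0,x)=0$. This function is continuous, concave and nondecreasing in $x$. In any mechanism, let $pT$ be the expected time during which no real job runs. Let $x_iT$ be the expected total length of the real jobs started by agent $i$.

A real job can start only when none is running, and arrivals are Poisson. So the expected measure of her started types is at most $pT\,F_i$. Hence
$$\mathbb E[U_i]\le u_{F_i}(p,x_i)\,T,\qquad p+\sum_ix_i\le1+O(1/T). \tag{7}$$

For $p\in[0,1]$, define
$$\varphi_{i,F}(p)=\min\{x\ge0:u_F(p,x)\ge G_i(F)\},$$
with value $\infty$ if the set is empty. This function is convex and lower semicontinuous. Let $\Phi_i$ consist of these functions, over all $F$, together with the zero function. For a choice $\varphi\in\prod_i\Phi_i$, let
$$A(\varphi)=\Big\{p\in[0,1]:p+\sum_i\varphi_i(p)\le1\Big\}.$$
This set is an interval, and it is nonempty. Indeed, let every agent use her securing strategy, and take a limit point of (7) as $T\to\infty$. Replacing functions by zero only enlarges the set.

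*One $p$ for all demands.* Let $X_i(p)=\sup_{\varphi_i\in\Phi_i}\varphi_i(p)$. We claim that for some $p$ and $i^*$,
$$p+\sum_{i\ne i^*}X_i(p)\le1. \tag{8}$$
Suppose not. Say that $\varphi$ *excludes* $p$ if $p+\sum_{i\ne m}\varphi_i(p)>1$ for every agent $m$. Every $p$ is excluded by some $\varphi$, obtained by approaching the suprema. By lower semicontinuity, the same $\varphi$ excludes a neighborhood of $p$. The interval $A(\varphi)$ lies entirely to the left or entirely to the right of $p$.

This side does not depend on the excluding choice. First suppose that $\varphi$ and $\varphi'$ both exclude $p$ and differ only in coordinate $m$. Setting that coordinate to zero gives an interval that contains $A(\varphi)$ and $A(\varphi')$ but not $p$, so the two lie on the same side. In general, let $\varphi''$ take in each coordinate whichever of $\varphi_i,\varphi_i'$ is larger at $p$. Both choices can be changed into $\varphi''$ one coordinate at a time while still excluding $p$.

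The side is thus a locally constant function on $[0,1]$. It is "right" at $0$ and "left" at $1$, which is impossible. This proves (8).

*The incomes.* If (8) holds with $p=0$, then $G_i\le0$ for all $i\ne i^*$, and there is nothing to prove. Otherwise set $\rho_i=X_i(p)/p$ for $i\ne i^*$, and $\rho_{i^*}=0$. Then $1+\sum_m\rho_m\le1/p$, so every agent $i\ne i^*$ secures at least $u_F(p,X_i(p))\ge G_i(F)$.

If all $G_i$ are equal, split the same total income equally among the $n$ agents. Each income above is multiplied by $1-1/n$, and the last claim follows from concavity of $W_F$. ∎

## A Deferred Proofs from Sections 4 and 7

*Proof of Lemma 4.2.* For real $z$, let $S(z)=\int(v-z)^+dF$. This function is continuous and nonincreasing. It is strictly decreasing where it is positive, and $S(0)>0$. Given $g\ge0$, define
$$z_1=g/L,\qquad z_{j+1}=\frac{g-S(z_j)}{L-j}\quad(1\le j<L).$$
Each $z_j$ is continuous and nondecreasing in $g$. So $g-S(z_L)$ is continuous, increasing and unbounded. It is negative at $g=0$, where all $z_j\le0$. Fix its root $g>0$.

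Put $S_0=0$, $S_j=S(z_j)$ and $z_{L+1}=z_L$. Then
$$g=S_j+(L-j)\,z_{j+1}\qquad(0\le j\le L). \tag{9}$$
Subtracting consecutive equations gives
$$S_j-S_{j-1}=z_j+(L-j)(z_j-z_{j+1})\qquad(1\le j\le L).$$
If $z_L\le0$, downward induction with this identity gives $z_1\le\dots\le z_L\le0$, contradicting $g>0$. So $z_L>0$. The same induction now gives $z_1>\dots>z_L$ and $S_1>0$. Hence $\lambda_j=F((z_j,\infty))$ defines an admission curve.

We have $W_F(\lambda_j)=S_j+\lambda_jz_j$ for $j\ge1$. By (1) and (9), $\sum_j\pi_jW_F(\lambda_j)=g$, so a planner can attain $g$.

Let $h(j)=z_1+\dots+z_j$, which lies in $[0,Lz_1]=[0,g]$. Starting a job of value $v$ at level $j$ changes welfare plus $h$ by $v-z_j\le(v-z_j)^+$. A completion at level $j$ changes it by $z_{j+1}$. By (9), the drift is at most $g$ under any online policy. This proves the supermartingale claim, and with it $g=\mathrm{OPT}(F)$. ∎

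*Proof of Theorem 7.1.* Run Steps 1–3 of Algorithm 1, accepting only curves bounded by $\Lambda$. Let $\bar k$ bound the durations. Constants below may depend on $n,L,\Lambda$ and $\bar k$.

*The reference process.* The state $x$ is the multiset of ages of the running jobs, and $x^+$ is $x$ with a new job added. In the reference process, each agent $m$ starts jobs at rate $\rho_{mj}$ at level $j$. Let $P_t$ be its transition operator.

From any state, this process is empty after time $\bar k$ with probability at least $e^{-\Lambda\bar k}$. It therefore converges to stationarity at a uniform geometric rate. By [Bru78], the stationary law $\pi$ of its level satisfies (1) with $\lambda_j=\rho_j$. So for $f_j=\mathbf 1[J=j]-\pi_j$, the function $h_j=\int_0^\infty P_tf_j\,dt$ is uniformly bounded. Put $\delta_j(x)=h_j(x^+)-h_j(x)$, with $\delta_j=0$ at level $0$.

*The mechanism.* For each agent $m$ and level $j$, keep the account
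$$Z_{mj}(t)=\sum_{\text{starts by }m\text{ up to }t}\delta_j(\text{state before the start})-\int_0^t\rho_{m,J(u)}\,\delta_j(x(u))\,du.$$
Grant her requests whenever an item is free, until some $|Z_{mj}|$ exceeds $T^{2/3}$. From then on, refuse her requests, and start dummy jobs in her name at the reference rates. After this switch her accounts are martingales. Thus $|\mathbb E[Z_{mj}(T)]|\le T^{2/3}+O(1)$, however she behaves.

*Time spent at each level.* Let $P^0_t$ be the transition operator when no job is started, and define $Dh(x)=\rho_{J(x)}(h(x^+)-h(x))$, with $Dh=0$ at level $0$. Duhamel's formula reads
$$P_t=P_t^0+\int_0^tP_u^0DP_{t-u}\,du.$$
Substituting it into $h_j=P_th_j+\int_0^tP_uf_j\,du$ gives
$$h_j=P_t^0h_j+\int_0^tP_u^0(f_j+Dh_j)\,du.$$
At the empty state, this shows $(f_j+Dh_j)(\emptyset)=0$. Taking $t=\bar k$ then shows that $h_j(x)-h_j(\emptyset)$ is the expected integral of $f_j+Dh_j$ over the future in which no further job starts.

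In the actual play, let $\Psi(t)$ be the realized value of this integral for the jobs running at time $t$. Between starts, $\Psi$ has derivative $-(f_j+Dh_j)(x(t))$. At a start from state $x$, it jumps by a bounded amount with conditional mean $\delta_j(x)$. The expected number of starts is finite, because durations have positive mean. Since $\Psi(0)=0$,
$$\mathbb E[\Psi(T)]=\sum_m\mathbb E[Z_{mj}(T)]-\mathbb E\int_0^Tf_j(x(t))\,dt.$$
The left side is $O(1)$. So the expected time at level $j$ is $\tau_j=\pi_jT+O(T^{2/3})$.

*Utility.* Let agent $i$ follow the Robust Request Policy. Apply Lemma 5.3 to the numbers $\pi_jT$. It shows that her requested jobs have expected value at least $\frac L{L+K}u_i^\star T-o(T)$. Her accounts are martingales with variance $O(T)$, so by Doob's inequality she is switched out with probability $O(T^{-1/3})$. By Cauchy–Schwarz, her jobs contribute expected value $o(T)$ on that event. Outside it, all her requests are granted. ∎
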